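# A short proof of the existence theorem for symmetric strong vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gong (2007) proved that the symmetric strong vector quasi-equilibrium problem on compact convex subsets of locally convex Hausdorff spaces has a solution when the constraint maps are continuous with nonempty closed convex values, and each objective is continuous and properly quasi-convex in its own variable. We give a short proof of this theorem under the same hypotheses, starting from Brouwer's theorem for a simplex. The proof uses no best-response map, no existence result for ideal minima, and no Kakutani–Fan–Glicksberg theorem. As an application, we recover Gong's theorem on strong saddle points.

**Keywords** Symmetric strong vector quasi-equilibrium problems · Properly quasi-convex function · Brouwer fixed point theorem · Strong saddle point

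## 1 Introduction and preliminaries

Let $E$ and $D$ be nonempty subsets of real locally convex Hausdorff spaces $X$ and $Y$, and put $K=E\times D$. Let $Z$ be a real topological vector space ordered by a closed convex pointed cone $C$, so that $c_1\leqslant c_2$ means $c_2-c_1\in C$. Given $S:K\to2^E$, $T:K\to2^D$ and $f,g:K\to Z$, the *symmetric strong vector quasi-equilibrium problem* (SSVQEP) asks for $(\bar x,\bar y)\in K$ with $\bar x\in S(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$ and

$$f(\bar x,\bar y)\leqslant f(u,\bar y)\quad\text{for all }u\in S(\bar x,\bar y),\tag{1.1}$$

$$g(\bar x,\bar y)\leqslant g(\bar x,v)\quad\text{for all }v\in T(\bar x,\bar y).\tag{1.2}$$

The scalar problem is due to Noor and Oettli (1994), and its weak vector form to Fu (2003). Gong (2007) introduced SSVQEP and proved the existence theorem stated below as Theorem 3.1.

Gong's proof has three stages. A connectedness lemma, an induction and a compactness argument show that each objective attains an ideal minimum, that is, a least value, on each constraint set. The resulting best-response maps are then shown to be upper semicontinuous with closed convex values. Finally, the Kakutani–Fan–Glicksberg theorem is applied. The later results of Plubtieng and Sitthithakerngkiet (2011) and Chen et al. (2012) rest on the same fixed point theorem.

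SSVQEP can also be viewed as an abstract economy in the sense of Shafer and Sonnenschein (1975). Tan and Yuan (1994) treated such economies in locally convex spaces. They combined the approximation method of Ionescu Tulcea (1988) with a separate equilibrium theorem for qualitative games.

In this paper, we prove Gong's theorem directly. We write down one map with convex values and open fibers whose fixed points are approximate solutions, and we pass to the limit. Apart from elementary topology, the only result used without proof is Brouwer's theorem: *every continuous map of a finite-dimensional simplex into itself has a fixed point.*

Two ideas are borrowed. Enlarging the constraints by a neighborhood of the origin is the approximation method just mentioned. Letting a player move to a preferred point when there is one, and freely otherwise, goes back to Gale and Mas-Colell (1975) and Borglin and Keiding (1976). The shortcut here is to enlarge also the closed set on which a player has no feasible preferred point. This makes the fibers open, so that no theorem on qualitative games is needed. We have not seen this step elsewhere.

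Let $\Phi$ be a set-valued map between topological spaces. It is *upper semicontinuous* if $\{p:\Phi(p)\subset O\}$ is open for every open set $O$. It is *lower semicontinuous* if $\{p:\Phi(p)\cap O\neq\emptyset\}$ is open for every open set $O$. It is *continuous* if it has both properties. Its *graph* is $\{(p,q):q\in\Phi(p)\}$, and its *fibers* are the sets $\Phi^{-1}(q)=\{p:q\in\Phi(p)\}$.

Throughout, we write

$$\Gamma(p)=S(p)\times T(p),\qquad p\in K.$$

If $S$ and $T$ are continuous with closed values, then $\Gamma$ is lower semicontinuous and has closed graph. The first claim is checked on open rectangles. For the second, if $u\notin S(p)$, choose disjoint open sets $O\supset S(p)$ and $O'\ni u$. Then $\{p':S(p')\subset O\}\times O'$ is a neighborhood of $(p,u)$ that misses the graph of $S$. The same argument applies to $T$.

The following lemma is classical. We include its usual proof.

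**Lemma 1.1** (Fan 1961; Browder 1968) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:K\to2^K$ has nonempty convex values and open fibers, then $p\in\Phi(p)$ for some $p\in K$.*

*Proof* The fibers cover $K$, so finitely many of them, $\Phi^{-1}(q_1),\dots,\Phi^{-1}(q_n)$, cover $K$. A subordinate partition of unity is a continuous map $\beta=(\beta_1,\dots,\beta_n)$ from $K$ to the standard simplex $\Delta\subset\mathbb R^n$ such that $q_i\in\Phi(p)$ whenever $\beta_i(p)>0$. By Brouwer's theorem, the map $\lambda\mapsto\beta(\sum_i\lambda_iq_i)$ has a fixed point $\lambda\in\Delta$. Then $p=\sum_i\lambda_iq_i$ equals $\sum_i\beta_i(p)q_i$, which belongs to the convex set $\Phi(p)$. □

## 2 Properly quasi-convex functions

In this section, we restate proper quasi-convexity in the form that we need.

**Definition 2.1** (Ferro 1989) *A function $h:A\to Z$ on a convex set $A$ is properly quasi-convex if, whenever $u$ lies on the segment joining $u_1,u_2\in A$,*

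$$h(u)\leqslant h(u_1)\quad\text{or}\quad h(u)\leqslant h(u_2).$$

*It is properly quasi-concave if $-h$ is properly quasi-convex.*

The next observation is routine, and no novelty is claimed for it.

**Lemma 2.1** *If $h:A\to Z$ is properly quasi-convex, then $\{u\in A:c\not\leqslant h(u)\}$ is convex for every $c\in Z$.*

*Proof* If $u$ lies on the segment joining $u_1,u_2$ and $c\leqslant h(u)$, then transitivity gives $c\leqslant h(u_1)$ or $c\leqslant h(u_2)$. □

## 3 Main result

In this section, we prove the existence theorem. As in the original, $Z$ need not be locally convex and $C$ may have empty interior.

**Theorem 3.1** (Gong 2007) *Suppose that*

(i) *$E$ and $D$ are nonempty, compact and convex, and $S$ and $T$ are continuous with nonempty closed convex values;*

(ii) *$f$ and $g$ are continuous on $E\times D$;*

(iii) *the functions $f(\cdot,y)$, $y\in D$, and $g(x,\cdot)$, $x\in E$, are properly quasi-convex.*

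*Then SSVQEP is solvable.*

*Proof* For $p=(x,y)\in K$, put

$$F(p)=\{u\in E:f(x,y)\not\leqslant f(u,y)\},\qquad G(p)=\{v\in D:g(x,y)\not\leqslant g(x,v)\}.$$

These sets are convex by Lemma 2.1, and

$$x\notin F(x,y),\qquad y\notin G(x,y).\tag{3.1}$$

The graphs of $F$ and $G$ are open in $K\times E$ and $K\times D$, because $f,g$ are continuous and $C$ is closed. Conditions (1.1) and (1.2) say that $(\bar x,\bar y)$ belongs to

$$M=\{p\in K:S(p)\cap F(p)=\emptyset\}\quad\text{and}\quad N=\{p\in K:T(p)\cap G(p)=\emptyset\},$$

respectively. We must therefore find $\bar p\in K$ with $\bar p\in\Gamma(\bar p)\cap M\cap N$.

**(I)** *$M$ and $N$ are closed.*

Let $p\in K\setminus M$ and take $u\in S(p)\cap F(p)$. The graph of $F$ contains an open rectangle $U\times O$ around $(p,u)$. By lower semicontinuity, $\{p'\in U:S(p')\cap O\neq\emptyset\}$ is a neighborhood of $p$, and it misses $M$. The same argument applies to $N$.

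**(II)** *For every open convex neighborhood $V$ of $0$ in $X\times Y$, there is $p_V\in K$ with*

$$p_V\in(\Gamma(p_V)+V)\cap(M+V)\cap(N+V).\tag{3.2}$$

For $p\in K$, let $\Phi(p)$ consist of all $q=(u,v)\in K$ that satisfy the three conditions

- (a) $q\in\Gamma(p)+V$;
- (b) $u\in F(p)$ or $p\in M+V$;
- (c) $v\in G(p)$ or $p\in N+V$.

For fixed $p$, each condition defines a convex set of points $q$. For instance, (b) defines either $K$ or $F(p)\times D$. Hence $\Phi(p)$ is convex.

For fixed $q$, each condition defines an open set of points $p\in K$. Indeed, (a) says that $\Gamma(p)$ meets the open set $q-V$, and $\Gamma$ is lower semicontinuous. In (b) and (c), the sets $F^{-1}(u)$, $G^{-1}(v)$, $M+V$ and $N+V$ are open (possibly empty). Hence $\Phi$ has open fibers.

To see that $\Phi(p)\neq\emptyset$, choose $u\in S(p)\cap F(p)$ if $p\notin M$, and any $u\in S(p)$ if $p\in M$. Choose $v\in T(p)$ in the same way, using $G$ and $N$. Then $(u,v)\in\Phi(p)$.

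Lemma 1.1 gives $p_V\in\Phi(p_V)$. By (3.1), the first alternatives in (b) and (c) fail when $q=p$. The second alternatives therefore hold at $p_V$, and with (a) this is (3.2).

**(III)** *Passage to the limit.*

By (3.2), there are $q_V\in\Gamma(p_V)$, $m_V\in M$ and $n_V\in N$ such that $p_V-q_V$, $p_V-m_V$ and $p_V-n_V$ lie in $V$. Direct the sets $V$ by reverse inclusion. By local convexity they form a base at $0$, so these three differences tend to $0$. Since $K$ is compact, a subnet of $(p_V)$ converges to some $\bar p\in K$. Along this subnet, $q_V$, $m_V$ and $n_V$ also converge to $\bar p$. The graph of $\Gamma$ and the sets $M,N$ are closed, so $\bar p\in\Gamma(\bar p)\cap M\cap N$. □

**Corollary 3.1** (Fu 2003) *Suppose that* (i)–(iii) *hold, $Z\neq\{0\}$ and $\operatorname{int}C\neq\emptyset$. Then there is $(\bar x,\bar y)\in\Gamma(\bar x,\bar y)$ such that, for all $(u,v)\in\Gamma(\bar x,\bar y)$,*

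$$f(u,\bar y)-f(\bar x,\bar y)\notin-\operatorname{int}C,\qquad g(\bar x,v)-g(\bar x,\bar y)\notin-\operatorname{int}C.$$

*Proof* At a solution of SSVQEP, both differences lie in $C$. A pointed cone $C$ in a nonzero space is disjoint from $-\operatorname{int}C$. □

Let us compare this proof of Theorem 3.1 with the original. Gong's first stage, the existence of ideal minima, has no counterpart here. The study of the best-response maps is replaced by Lemma 2.1 and step (I). In place of an appeal to the Kakutani–Fan–Glicksberg theorem, steps (II) and (III) use only Lemma 1.1, which was proved above.

The use of Brouwer's theorem hides nothing stronger than the result itself. Take $f=g=0$, $D$ a single point, and $S(x,y)=\{\varphi(x)\}$ with $\varphi:E\to E$ continuous. Theorem 3.1 then becomes the Schauder–Tychonoff theorem, which contains Brouwer's.

## 4 Application

In this section, we recover the strong saddle point theorem. The deduction from Theorem 3.1 is Gong's.

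**Theorem 4.1** (Gong 2007) *Suppose that*

(i) *$E,D,S,T$ satisfy condition* (i) *of Theorem 3.1;*

(ii) *$f:E\times D\to Z$ is continuous;*

(iii) *each $f(\cdot,y)$ is properly quasi-convex and each $f(x,\cdot)$ is properly quasi-concave.*

*Then there is $(\bar x,\bar y)\in\Gamma(\bar x,\bar y)$ such that*

$$f(\bar x,v)\leqslant f(\bar x,\bar y)\leqslant f(u,\bar y)\quad\text{for all }(u,v)\in\Gamma(\bar x,\bar y).$$

*Proof* Apply Theorem 3.1 with $g=-f$. □

Taking $S\equiv E$ and $T\equiv D$ gives a strong saddle point on all of $E\times D$. If, in addition, $D$ is a single point, we find that a continuous properly quasi-convex function on $E$ attains a least value. Thus the existence of ideal minima, with which the original proof begins, follows here as a special case.

## References

Borglin A, Keiding H (1976) Existence of equilibrium actions and of equilibrium: a note on the "new" existence theorems. J Math Econ 3:313–316

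Browder FE (1968) The fixed point theory of multi-valued mappings in topological vector spaces. Math Ann 177:283–301

Chen B, Huang NJ, Wen CF (2012) Existence and stability of solutions for generalized symmetric strong vector quasi-equilibrium problems. Taiwanese J Math 16:941–962

Fan K (1961) A generalization of Tychonoff's fixed point theorem. Math Ann 142:305–310

Ferro F (1989) A minimax theorem for vector-valued functions. J Optim Theory Appl 60:19–31

Fu JY (2003) Symmetric vector quasi-equilibrium problems. J Math Anal Appl 285:708–713

Gale D, Mas-Colell A (1975) An equilibrium existence theorem for a general model without ordered preferences. J Math Econ 2:9–15

Gong XH (2007) Symmetric strong vector quasi-equilibrium problems. Math Methods Oper Res 65:305–314

Ionescu Tulcea C (1988) On the approximation of upper semi-continuous correspondences and the equilibriums of generalized games. J Math Anal Appl 136:267–289

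Noor MA, Oettli W (1994) On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche 49:313–331

Plubtieng S, Sitthithakerngkiet K (2011) On the existence result for system of generalized strong vector quasiequilibrium problems. Fixed Point Theory Appl 2011, Article ID 475121

Shafer W, Sonnenschein H (1975) Equilibrium in abstract economies without ordered preferences. J Math Econ 2:345–348

Tan KK, Yuan XZ (1994) Approximation method and equilibria of abstract economies. Proc Am Math Soc 122:503–510
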